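# PExact ≠ Exact Learning with an Incomplete Membership Oracle, if One-Way Functions Exist

Claude

*Autonomous unpublished manuscript*

## Abstract

Gavinsky and Owshanko proved that PExact = Exact, and deduced that an adversary gains nothing by knowing the learner's coin tosses in advance. They asked whether the second result holds with an incomplete membership oracle, which leaves each point unanswered with probability $p$. We show that it does, for learners that are given $p$ and work for every $p$ in time polynomial in $1/p$ and $1/(1-p)$.

The first result fails in this model if one-way functions exist. We construct a class that is efficiently PExact learnable for every $p$, and is not efficiently Exact learnable for any constant $0<p<1$. Under the same assumption, an adversary does gain from knowing the *oracle's* coin tosses in advance.

## 1 Introduction

In Angluin's Exact model [1], an adversary chooses the counterexamples to equivalence queries. In the Probably Exact (PExact) model [7, 9], they are drawn from a distribution fixed in advance. Gavinsky and Owshanko [11] showed that the same classes are efficiently learnable in the two models. Their Exact learner even withstands an *offline* adversary, who knows all of its coin tosses beforehand, so Exact = offline-Exact as well.

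Their argument also works with a perfect membership oracle. They left open whether Exact = offline-Exact holds with the *incomplete* membership oracle of Angluin and Slonim [3]. This oracle leaves each point blank with probability $p$, once and for all, and answers it with probability $q=1-p$. The proof in [11] takes a majority over independent copies of a learner, and copies that share one set of blanks are not independent.

We determine which of the two equalities survive. As in the work of Bshouty and Eiron [8], a learner has to handle every $q$, in time polynomial in $1/q$.

Our main result is that, if one-way functions exist, PExact ≠ Exact with an incomplete oracle (Theorem 6). Thus the two models agree when $p=0$ and when $p=1$, and differ at every constant $p$ in between. The adversary in the proof needs no advance knowledge. It only watches which queries come back blank.

In [11] the offline result is a corollary of the PExact result, but here it holds without it. We prove unconditionally that Exact = offline-Exact with an incomplete oracle, allowing time polynomial in $1/p$ as well (Theorem 9). This answers the question of [11].

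The question can also be read as giving the adversary the oracle's coins. We call such an adversary *omniscient*, and show that it is strictly stronger if one-way functions exist. Here we find the exact limit of the majority method. If an efficient PExact learner asks $poly\cdot q^{-\alpha}$ equivalence queries for a constant $\alpha<1$, then the class is learnable against an omniscient adversary. For $\alpha=1$ this is false, if one-way functions exist (Theorem 12).

The chart summarizes learning with an incomplete oracle. Both separations assume one-way functions.

$$\textit{omniscient-Exact}\ \ \overset{\Rightarrow}{\not\Leftarrow}\ \ \textit{offline-Exact}\ =\ \textit{Exact}\ \ \overset{\Rightarrow}{\not\Leftarrow}\ \ \textit{PExact}$$

The closest earlier results are those of Simon [16] and of Feldman, Shah and Wadhwa [10], who separated incomplete from perfect membership oracles, the latter under cryptographic assumptions. They compare two oracles under one kind of teacher. Our class is Exact learnable with a perfect oracle, so it gives such a separation too. It shows in addition that the whole loss can be due to the teacher's adaptivity. Braverman et al. [6] recently studied the number of proper equivalence queries needed against non-adversarial teachers, without membership queries.

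We borrow several ideas. Trees of pseudorandom keys were used to separate learning models by Blum [5], and unforgeable examples were used to neutralize membership queries by Angluin and Kharitonov [2]. The gap between missing and noisy answers is exploited in [10]. Section 4 reduces randomness in the manner of Newman [15], and Lemma 11 adapts the proof in [11].

## 2 Preliminaries

The target is a function $t:\{0,1\}^n\to\{0,1\}$ from a class $C$, with a description of at most $s$ bits. Hypotheses are Boolean circuits.

The ***incomplete membership oracle*** with answer rate $q$ makes each string *blank* independently with probability $p=1-q$. On a query $x$ it returns "blank" if $x$ is blank, and $t(x)$ otherwise. Every model below includes this oracle. We take $q$ rational, and assume without loss of generality that no membership query is repeated.

In the ***PExact*** model, the target and a distribution $D$ are fixed before any coin is tossed. An equivalence query $h$ is answered by "Equivalent" if $\Pr_D[h\ne t]=0$, and otherwise by a sample from $D$ conditioned on $h\neq t$.

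In the ***Exact*** model, the answer is "Equivalent" if $h=t$, and otherwise a counterexample chosen by an *online* adversary. This adversary is computationally unbounded. It knows the target and the entire past, including membership queries, their answers and the learner's coin tosses. As in [3], it does not know whether a string is blank until that string is asked.

In the ***offline-Exact*** model, the adversary also knows all the learner's coin tosses from the start, and may use them in choosing the target. In the ***omniscient-Exact*** model, it knows the set of blanks as well.

A learner is given $n,s,q$ and $\delta$. It is *efficient* if, for all $0<q<1$, it receives "Equivalent" with probability at least $1-\delta$ within time polynomial in $n$, $s$, $1/p$, $1/q$, $\log(1/\delta)$ and the length of its input. Only the learner of Section 4 introduces a dependence on $1/p$. The implications from left to right in the chart follow from the definitions.

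We write $[m]=\{1,\dots,m\}$, and $\gamma$ denotes a sufficiently large constant. Besides the Chernoff inequality, we use three known results.

**Theorem 1 (Bellare and Rompel [4])** *Let $d\ge4$ be even, and let $Y$ be the average of $k$ random variables in $[0,1]$ that are $d$-wise independent. Then*
$$\Pr\big[|Y-\mathbf E Y|\ge\eta\big]\le 2\left(\frac{d}{k\eta^2}\right)^{d/2}.$$

**Theorem 2 (Guruswami, Umans and Vadhan [13])** *For all $\kappa$ and $2\le R\le2^\kappa$ there is a map $\Gamma$ from $\{0,1\}^\kappa$ to subsets of $[M]$, computable in time $poly(\kappa)$, with $M=O(\kappa^8R^2)$ and $|\Gamma(e)|=O(\kappa^4)$, such that*
$$\Big|\bigcup_{e\in U}\Gamma(e)\Big|\ge|U|\qquad\text{whenever }|U|\le R.$$

This is a weak form of their expander theorem, with parameters $\alpha=1$ and $\varepsilon=1/2$.

**Theorem 3 ([12, 14])** *If one-way functions exist, there are polynomial time functions $F_K:\{0,1\}^*\to\{0,1\}^\kappa$, for $K\in\{0,1\}^\kappa$, with the following property. No probabilistic $poly(\kappa)$ time oracle algorithm distinguishes $F_K$, for uniform $K$, from a random function with non-negligible advantage.*

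## 3 The Separating Class

In our class, each counterexample names some points whose values help in finding a key. An adversary who has seen enough blanks can choose counterexamples that name only blank points. A fixed distribution cannot do so, unless $q$ is so small that all the named points are blank by chance.

The difficulty is that one polynomial must bound the PExact learner for all $q$. We therefore use a tree in which each level offers help for a different range of $q$. At each node an Exact learner may open the *ordinary* children, but in doing so it exposes a blank in each of them. The adversary then uses these blanks to keep one *special* child closed.

**The tree.** A concept is specified by integers $J\ge1$ and $\kappa\ge\gamma4^J$, and a key $K\in\{0,1\}^\kappa$. Put
$$n=\kappa^{10J},\qquad R_j=\kappa^{2^j},\qquad M_j=R_j^7\qquad(1\le j\le J).$$
The tree has levels $0,\dots,J$. A node of level $j-1$ has $M_j$ ordinary children, numbered by $[M_j]$, and one special child.

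**Items and variables.** A node of level $j-1<J$ owns the following *items*.

- For each child $c$, a *door*. Its variables are the bits $K_c[1],\dots,K_c[\kappa]$ of a key $K_c$ and, if $c$ is ordinary, a *password* $w_c\in\{0,1\}^\kappa$.
- For each ordinary child $c$, the *cells* $u=(c,g,i,l)$, where $g\in[M_j]$ and $i,l\in[\kappa]$. We call these the cells of $c$, although the parent owns them. The variables of $u$ are a *token* $\tau_u\in\{0,1\}^\kappa$ and the bit $z_u=w_c[i]\oplus\nu_u$, where $\nu_u$ is a *noise bit*.

A node of level $J$ owns $R_J$ items called *labels*. A label $e$ has one variable, a bit $z_e$.

The key of the root is $K$. The keys, passwords, tokens, noise bits and label bits owned by a node $b$ are generated by $F_{K_b}$, each on a separate input. A noise bit is the AND of two output bits. There is one correction: if more than $\kappa/3$ of the noise bits in a group $(c,g,i,\cdot)$ equal 1, all of them are reset to 0.

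An item is described by $O(2^J\log\kappa)$ bits, so we can give the items names of length $\kappa$. Let $\Gamma_j$ be the map of Theorem 2 for $R=R_j$. Since $\kappa$ is large and $R_j\ge\kappa^2$, we have $\Gamma_j(e)\subseteq[M_j]$ and $|\Gamma_j(e)|\le\kappa^5$.

**Tickets.** We define tickets and references by a joint recursion. A *reference* to a cell $u$ consists of the name of $u$, a claimed value for $\tau_u$, and a ticket for $u$.

Let $e$ be an item owned by $b_j$, where $b_0,\dots,b_j$ is the path from the root. A *ticket* for $e$ contains the following for each $k\in[j]$:

- a ticket for the door of $b_k$;
- if $b_k$ is ordinary, a ticket for each cell $(b_k,g,i,l)$ with $g\in\Gamma_k(e)$ and $i,l\in[\kappa]$;
- if $b_k$ is special, then for each $a\in\Gamma_k(e)$, a reference to one cell of the $a$-th ordinary sibling of $b_k$.

All these items are owned by $b_{k-1}$, so the recursion ends. Items owned by the root have the empty ticket. The only freedom in a ticket is the choice of referenced cells and of their claimed tokens. A ticket is *true* if all its claims, at every depth, are correct.

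The largest size $\ell_j$ of a ticket at levels up to $j$ satisfies $\ell_j\le j(\kappa^7+1)(\ell_{j-1}+2\kappa)$. Hence $\ell_j\le\kappa^{9j}$.

**The concept.** A *point* consists of $J$, $\kappa$, the name of an item $e$, a ticket for $e$, and some further fields if $e$ is a door. It makes all the claims in its ticket, and also the following claims.

- If $e$ is a cell or a label, the point claims that $z_e=1$.
- If $e$ is the door of $c$, the point contains an index $i\in[\kappa]$, an arbitrary *pad* in $\{0,1\}^\kappa$, and a *proof*. It claims that $K_c[i]=1$, and it makes all the claims in the proof.

For an ordinary $c$, a proof is a claimed value for $w_c$. For a special $c$, a proof consists of references to $\kappa$ distinct cells of siblings of $c$, with a claimed value of $z_u$ for each of these cells.

Every point has a single encoding as an $n$-bit string. We set $t(x)=1$ if and only if $x$ encodes a point all of whose claims are true. This can be evaluated in time $poly(n)$. Let $C^*$ be the class of all these concepts.

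We begin with the PExact learner. Put
$$m=\big\lceil\gamma(\kappa+\log(1/\delta))/q\big\rceil^2.$$
Let $j$ be the least level with $R_j\ge m$, or $j=J+1$ if there is none. An item is *below* $b$ if it is owned by $b$ or by a descendant of $b$. To *open* $b$ is to find $K_b$, as described in the next proof. A variable is *known* if its value was claimed in a counterexample, or if its item is below an opened node. The learner is shown in Figure 1.

```
ALG
1. Ask EQ(0). Stop if the answer is "Equivalent".
   Otherwise read J and κ from the counterexample, and compute m and j.
2. Repeat
3.     Record all claims and tickets in the last counterexample,
           including the nested ones.
4.     Open each unopened node b of level j such that tickets
           are recorded for m distinct items below b.
5.     Let h(x) = 1 iff x is a point whose claims are all known to be true.
6.     Ask EQ(h).
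7. Until the answer is "Equivalent".
```

Figure 1: The PExact learner

**Lemma 4** *For every $0<q\le 1$, ALG learns $C^*$ in the PExact model with probability at least $1-\delta$, in time $poly(n,1/q,\log(1/\delta))$.*

**Proof:** The constants in this proof do not depend on $J$. Let $j'=\min(j,J)$. By the choice of $j$ we have $R_{j'}\le m^2$, and also $\prod_{k\le j'}R_k\le R_{j'}^2$. So there are $m^{O(1)}$ nodes of level at most $j'$, and $m^{O(1)}$ variables owned at levels less than $j$.

Consider first an *ideal run*, in which the correct key is supplied whenever a node is to be opened. Then $h\le t$ throughout. Every counterexample is therefore positive, contains only true claims and tickets, and claims some variable that was not known.

That variable is either owned at a level less than $j$, or belongs to an item below an unopened node $b$ of level $j$. A point contains a ticket for every item whose variables it claims, and an item has at most $\kappa+1$ variables. So the second case occurs at most $(\kappa+1)m$ times for each $b$. The ideal run thus ends after $m^{O(1)}$ equivalence queries.

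We now describe how $b$ is opened. Take $m$ items below $b$ with recorded tickets. Since $m\le R_j$, Theorem 2 shows that the union of their sets $\Gamma_j(e)$ contains a set $G$ of size $m$.

*Suppose $b$ is ordinary.* We have true tickets for all cells $(b,g,i,l)$ with $g\in G$, and we ask the corresponding points. For each $i$ these are $m\kappa$ distinct points, and at least two thirds of them have the value $w_b[i]$. By the Chernoff inequality, the majority of the answers equals $w_b[i]$ except with probability $e^{-\Omega(qm)}$. This gives a true proof for the door of $b$.

*Suppose $b$ is special.* For each $a\in G$ we have a true reference to a cell of the $a$-th sibling. We ask the $m$ corresponding cell points. Except with probability $e^{-\Omega(qm)}$, at least $\kappa$ of them are answered. Again this gives a true proof.

In both cases we also have a true ticket for the door. For each $i$ we ask the door point with this ticket, this proof and index $i$, using $m$ different pads. This is possible since $m\le R_j\le2^\kappa$. Any answer equals $K_b[i]$, and there is no answer with probability at most $e^{-qm}$.

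The ideal run depends only on $t$, $D$ and the teacher's samples. Hence it is independent of the blanks. Fix this run, which fixes the cell points asked in every opening. The door points asked depend only on which cell points are blank, so they too are blank independently with probability $p$.

By the union bound, some opening fails with probability at most $m^{O(1)}e^{-\Omega(qm)}$. This is at most $\delta$, because $qm\ge\sqrt m\ge\gamma(\kappa+\log(1/\delta))$. If no opening fails, the real run is the ideal run. ■

When $q=1$ no opening can fail, so ALG also learns $C^*$ in the Exact model with a perfect oracle. We next show that blanks make Exact learning hard.

**Lemma 5** *Let $F$ be as in Theorem 3. Fix $J$ and $0<p<1$, and let $A$ be a learner that makes at most $T=\kappa^{2^J-2}$ steps. There is an online adversary such that, for uniform $K$, the probability that $A$ receives "Equivalent" is negligible in $\kappa$.*

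**Proof:** We first describe the adversary. Suppose $A$ asks the point of a cell $u$ with a true ticket, and the answer is "blank". If $u$ is a cell of $c$, and no cell of $c$ has been designated yet, the adversary *designates* $u$. From then on $c$ is *spent*. Special nodes are never spent. A node is *safe* if no node on its path from the root, itself included, is spent. A safe node has been safe at all earlier times.

The *current node* is found by descending from the root to level $J$. At each step we take the first unspent ordinary child, or the special child if all the ordinary children are spent. The current node is safe. Every sibling of a special node on its path has a designated cell. So each of its labels has a true ticket in which all references, at every depth, are to designated cells.

On an equivalence query $h$, the adversary takes $\kappa$ labels of the current node that it has not tested before and that have not occurred in a membership query. They exist since $(\kappa+1)T\le R_J$. It forms their points with the tickets just described, and returns the first one on which $h$ errs. If there is none, the adversary is *stuck*, and from then on it gives any legal answers. It suffices to show that it gets stuck with negligible probability.

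*Restricting to one path.* Let $b$ be a node of level $J$, with path $b_0,\dots,b_J$. At any given moment, call the following *guarded*:

- a claim about the token of an undesignated cell owned by a node of the path;
- a proof for the door of an unspent child of a node of the path.

A *breach* is a membership query that contains a true guarded claim or a true guarded proof.

Experiment $E_b$ runs $A$ against the adversary. It stops when $A$ halts, when $b$ ceases to be safe, when the adversary is stuck, or when there is a breach, which is left unanswered. Call the outcome *bad* if it is a breach, or if the adversary is stuck with current node $b$.

If the adversary first gets stuck at $b$, then $b$ was safe until that moment, so $E_b$ is bad. As $J$ is fixed, there are $poly(\kappa)$ nodes. So it suffices to show that $E_b$ is bad with negligible probability for a uniformly chosen $b$.

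*Passing to random functions.* The experiment takes time $poly(\kappa)$, with the blanks sampled as needed. While it runs, proofs for the doors of $b_1,\dots,b_J$ are guarded. So none of these doors is ever evaluated with a true proof, and the keys $K_{b_0},\dots,K_{b_J}$ are used only as keys of $F$.

Replace $F_{K_{b_0}}$ by a random function. Then $K_{b_1}$ is uniform, and we may replace $F_{K_{b_1}}$ as well, and so on down the path. By Theorem 3, these $J+1$ steps change the probability of a bad outcome negligibly.

By the Chernoff inequality, the probability that some group of noise bits owned on the path is reset is now $poly(\kappa)e^{-\Omega(\kappa)}$, so we may omit those resets. All passwords, tokens, label bits and noise bits owned on the path are then independent. A noise bit equals 1 with probability $1/4$, and the other values are uniform.

We make one more change. Instead of checking for breaches, we treat every guarded claim and proof as false, without reading the variables it concerns. Call a ticket *accepted* if it has no guarded claim and is true. Designation now requires an accepted ticket. A query to a cell point reads $z_u$ only if the ticket is accepted and the point is not blank.

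The changed experiment agrees with the previous one until the first breach. So it suffices to bound, in the changed experiment, the probabilities of the following four events.

1. *A guarded token claim is true.* A token owned on the path is not read before its cell is designated. Each such claim is therefore true with probability $2^{-\kappa}$.

2. *A guarded proof for an ordinary child $c$ is true.* While $c$ is unspent, $w_c$ is read only through answered queries to cells of $c$ with accepted tickets, one bit per query. Every query to a cell of $c$ with an accepted ticket is blank with probability $p$, and then $c$ becomes spent. So the probability that $\kappa/2$ or more bits are read while $c$ is unspent is at most $q^{\kappa/2}$. A claim made when fewer bits have been read is true with probability at most $2^{-\kappa/2}$.

3. *A guarded proof for a special child is true.* If the proof refers to an undesignated cell, event 1 has occurred. So assume that its $\kappa$ cells are all designated, and let $u$ be one of them. Every token claimed in a ticket for $u$ is owned on the path. An accepted ticket for $u$ must therefore refer only to designated cells, with their correct tokens. Each ordinary node gets at most one designated cell, so at most one ticket for $u$ is ever accepted. The point with that ticket is blank, since it caused $u$ to be designated. The only other points that claim $z_u$ do so in guarded proofs. Hence $\nu_u$ has never been read, and the $\kappa$ claimed values are all correct with probability at most $(3/4)^\kappa$.

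4. *The adversary is stuck at $b$.* The $\kappa$ label bits that it tests have not been read before. The hypothesis agrees with all of them with probability $2^{-\kappa}$.

There are $poly(\kappa)$ nodes, queries and claims, so the total is negligible. ■

The two lemmas give the separation.

**Theorem 6** *If one-way functions exist, then PExact ≠ Exact with an incomplete membership oracle. The class $C^*$ is PExact learnable for every $q$ in time $poly(n,1/q,\log(1/\delta))$. For no constant $0<p<1$ is it Exact learnable in polynomial time with probability $1/2$.*

**Proof:** The first claim is Lemma 4. Suppose an Exact learner for some constant $p$ runs in time $n^a=\kappa^{10Ja}$. Choose $J$ with $2^J-2\ge10Ja$. By Lemma 5, for all large $\kappa$ there is a key $K$ on which the learner succeeds with probability less than $1/2$. ■

## 4 Handling the Offline Adversary

An offline adversary cannot foresee the blanks, so the learner may try to use them as fresh coins. Section 3 shows the danger in this: every blank exposed can help the adversary. We avoid it by taking coins only from points that the simulated learner *has already been told are blank*. The true status of these points no longer matters to that learner.

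Let $A$ be an efficient Exact learner for $C$. With a constant $\gamma$ that depends on $A$, put
$$\lambda=\Big\lceil\gamma\log\frac{2ns}{pq\delta}\Big\rceil,\qquad r=2\Big\lceil\frac{4\lambda^2}{pq}\Big\rceil,\qquad N=r(\lambda+1).$$
Here we assume, by increasing $s$, that $s$ also bounds the length of $q$. Let $\beta$ be a power of two with $1/(16N)<\beta\le1/(8N)$. We may assume $N\le2^n$, since otherwise memorizing counterexamples is efficient.

Define a learner $A^*$ that runs $A$ with answer rate $\beta q$ and failure probability $2^{-\lambda}$. It declares the first $N$ strings of the domain blank in advance. When $A$ asks any other point, $A^*$ tosses a coin. With probability $\beta$ it passes the query to the oracle, and we call this a *real query*. Otherwise it declares the point blank. Points declared blank without asking are *spare*. If fewer than $r(j+1)$ points are spare when the $j$-th real query is due, $A^*$ aborts.

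**Lemma 7** *Against every online adversary, $A^*$ fails with probability at most $3\cdot2^{-\lambda}$.*

**Proof:** An abort at the $j$-th real query requires $j>\lambda$, and at least $j$ successes among the first $(r+1)j$ coins. So the probability of an abort is at most
$$\sum_{j>\lambda}\binom{(r+1)j}{j}\beta^j\le\sum_{j>\lambda}\big(e(r+1)\beta\big)^j\le2^{-\lambda}.$$

Now ignore aborts. The learner $A$ sees an oracle of rate $\beta q$, conditioned on $N$ fixed points being blank. This condition has probability at least $1-N\beta>1/2$. The adversary also sees the extra coins of $A^*$, but an adversary for $A$ can sample each of them from its conditional distribution given the answer that $A$ received. So $A$ fails with probability at most $2\cdot2^{-\lambda}$. ■

Let $T\ge\max(n,s,\lambda)$ be a time bound for $A^*$, enforced by a clock. It is a fixed polynomial in $n,s,\lambda,1/p$ and $1/q$. A *state* $\sigma$ is a history of $A^*$ that is consistent with $t$ and does not contain the answer "Equivalent". Let $V_t(\sigma)$ be the largest failure probability that an online adversary can force from $\sigma$.

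Let $S$ be a list of examples labeled by $t$, and let $\omega\in\{0,1\}^T$ be a tape of coins. Continue $A^*$ from $\sigma$ with the coins $\omega$, answering each equivalence query by the first entry of $S$ on which the hypothesis errs. Stop when $A^*$ halts, when it is about to make a real query, or when its hypothesis agrees with all of $S$. In the last case we say that $\omega$ is *waiting*. Write $\sigma[S,\omega]$ for the state reached. An online adversary can give these answers and then play optimally, so
$$\mathbf E_\omega V_t(\sigma[S,\omega])\le V_t(\sigma).\tag{1}$$

Let $d=\Theta(T^3)$ be even, with a large absolute constant. Put
$$\varepsilon=\frac1{6T},\qquad k=\frac{4d}{\varepsilon^2},\qquad\eta=2\sqrt{d/2^\lambda}.$$
For large $\gamma$ we have $\eta\le\delta/(10T)$, and hence $\eta\le\varepsilon$ and $k\le2^\lambda$. Evaluate a random polynomial of degree less than $d$ over a field of size at least $2^T$ and characteristic two at $2^\lambda$ distinct elements, keeping $T$ bits of each value. This gives a *family* of $d$-wise independent uniform tapes, each computable from its index in polynomial time. Call the first $k$ tapes the *committee*.

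**Lemma 8** *With probability at least $1-2^{-\lambda}$, the following hold for all $t$, all $\sigma$, and all $S$ of length at most $12T^2$.*

*(a) The average of $V_t(\sigma[S,\omega])$ over the family is at most $V_t(\sigma)+\eta$.*

*(b) The fractions of waiting tapes in the family and in the committee differ by at most $2\varepsilon$.*

**Proof:** Fix $(t,\sigma,S)$. Apply Theorem 1 to the two averages over the family with deviation $\eta$, and to the average over the committee with deviation $\varepsilon$. Each deviates from its mean with probability at most $2\cdot2^{-d}$. There are $2^{O(T^3)}$ triples, so the lemma follows from (1) and the union bound. ■

**Theorem 9** *With an incomplete membership oracle, a class is efficiently Exact learnable if and only if it is efficiently offline-Exact learnable.*

**Proof:** One direction is immediate. For the other, the new learner uses its own coins only to choose the family. It holds a state $\sigma$ of $A^*$, at first the initial one, and repeats the following *epoch*.

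1. Start with an empty $S$. While more than $\varepsilon k$ committee tapes are waiting, ask the majority of their hypotheses, and append the counterexample to $S$.
2. Ask the oracle about $r$ spare points of $\sigma$ that have not been used. Split them into pairs, and let each pair with exactly one blank give one unbiased bit [17]. Form $\lambda$ indices of $\lambda$ bits each, and take the first index whose tape $\omega$ is not waiting. Give up if there are too few bits or no such index.
3. Replace $\sigma$ by $\sigma[S,\omega]$. If $A^*$ has halted, give up. Otherwise make its real query, and add the answer to $\sigma$.

Appending to $S$ does not change the answers already given in any run. Each counterexample in step 1 therefore advances more than $\varepsilon k/2$ committee runs by at least one query. A run has at most $T$ queries, so $|S|\le2T/\varepsilon=12T^2$. There are at most $T$ epochs, so the time is polynomial. The abort rule of $A^*$ ensures that step 2 has enough spare points.

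Fix a family that satisfies Lemma 8, and fix the target and the adversary's strategy. Only the blanks remain random. The points asked in steps 2 and 3 have never been passed to the oracle before, so their status is independent of the past, and in particular of $S$.

In step 2 the expected number of bits is $rpq\ge8\lambda^2$. There are fewer than $\lambda^2$ with probability at most $2^{-\lambda}$. By (b), at most a $3\varepsilon\le1/2$ fraction of the family is waiting. So step 2 gives up with probability at most $2^{1-\lambda}$. Otherwise $\omega$ is uniform among the tapes that are not waiting, and (a) gives
$$\mathbf E\,V_t(\sigma[S,\omega])\le\frac{V_t(\sigma)+\eta}{1-3\varepsilon}.$$
Making the real query preserves the expectation of $V_t$.

Define the *value* of the process to be 0 after "Equivalent", 1 after giving up, and $V_t(\sigma)$ otherwise. Note that $V_t=1$ at a halted state. If $f_j$ is the expected value after $j$ epochs, then
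$$f_{j+1}\le\frac{f_j+\eta+2^{1-\lambda}}{1-3\varepsilon}.$$
By Lemma 7, $f_0\le3\cdot2^{-\lambda}$. Also $(1-3\varepsilon)^T\ge1/2$. So the learner fails with probability at most
$$2^{-\lambda}+2\big(3\cdot2^{-\lambda}+T(\eta+2^{1-\lambda})\big)\le\delta.$$
■

## 5 Handling the Omniscient Adversary

We now show that knowing the blanks in advance is useful, and measure how far the method of [11] protects against it.

**Lemma 10** *If one-way functions exist, some class has an efficient Exact learner that asks $O(n\log(n/\delta)/q)$ equivalence queries, but has no polynomial time omniscient-Exact learner for any constant $0<p<1$.*

**Proof:** A concept is given by $K\in\{0,1\}^\kappa$. Its points are the triples $(v,\tau,i)$, where $v=(a,y)\in\{0,1\}^\kappa\times\{0,1\}^{\kappa^2}$, $\tau\in\{0,1\}^\kappa$ and $0\le i\le\kappa$. The value is 0 unless $\tau$ equals the *tag* $F_K(0,v)$. With the correct tag, the value is $K[i]$ for $i\ge1$, and the first bit of $F_K(1,a)$ for $i=0$. Call the $\kappa$ correctly tagged points with $i\ge1$ the *key points* of $v$.

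The Exact learner's hypothesis accepts exactly the counterexamples received so far. Whenever a counterexample has a new $v$, the learner asks the key points of $v$. These points are new, so each is answered with probability $q$, whatever an online adversary does. After $\lceil\ln(\kappa/\delta)/q\rceil$ values of $v$, the learner knows $K$ with probability at least $1-\delta$, and then asks the target itself. Each $v$ accounts for at most $\kappa+1$ counterexamples.

For the lower bound, consider a learner with time bound $T=poly(\kappa)$. Call $v$ *silent* if all its key points are blank. For each of the first $(\kappa+1)T$ strings $a$, the omniscient adversary picks $y_a$ uniformly among the $y$ for which $(a,y)$ is silent, or arbitrarily if there is none. On an equivalence query it takes $\kappa$ of these strings $a$ that it has not tested and that have not occurred in a membership query. It returns the first correctly tagged point $((a,y_a),\tau,0)$ on which the hypothesis errs, and is stuck if there is none.

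Compare this with a *planted* experiment, in which each $y_a$ is uniform and the key points of $(a,y_a)$ are forced to be blank. For one $a$, the number $Z$ of silent pairs in the original experiment is binomial with mean $\mu=2^{\kappa^2}p^\kappa$. Planting multiplies the probability of a set of blanks by $Z/\mu$, and leaves $y_a$ uniform among the silent choices. So the statistical distance is at most $\mathbf E|Z/\mu-1|\le\mu^{-1/2}$ for each $a$. Different strings $a$ concern disjoint points, so the total distance is negligible.

Stop the planted experiment if the adversary is stuck, or if the learner asks a correctly tagged point whose $v$ is not planted. Until then the experiment runs in polynomial time and uses $K$ only as a key of $F$. With a random function in place of $F_K$, each of the two events has probability at most $T2^{-\kappa}$. By Theorem 3, the learner succeeds with negligible probability for uniform $K$. ■

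**Lemma 11** *Let $0\le\alpha<1$ be constant and $P=poly(n,s)$. Suppose $C$ has an efficient PExact learner $A$ that, for $\delta=0.01$ and every $q$, asks at most $Pq^{-\alpha}$ equivalence queries. Then $C$ is efficiently omniscient-Exact learnable.*

**Proof:** One oracle of rate $q$ can simulate $k$ independent oracles of rate $q/k$. When a point is first needed, ask it. If it is answered, then with probability $(1-(1-q/k)^k)/q\le1$ reveal it in a random nonempty set of the simulated oracles. This set contains each oracle independently with probability $q/k$, conditioned on being nonempty. In all other cases the point is blank in every simulated oracle. Sampling with polynomially many fair bits increases the probability of any run by a factor of at most 2.

Put $E=\lceil P(k/q)^\alpha\rceil$. Since $\alpha<1$, there is a polynomially bounded $k$ with $k\ge\gamma(nE+s+\log(1/\delta))$. Run $k$ copies of $A$, one on each simulated oracle, and keep a list $S$ of counterexamples. Answer each copy with the first entry of $S$ on which it errs, until its hypothesis agrees with $S$. A copy that halts, runs out of time or exceeds $E$ equivalence queries is *dropped*, and votes 0 from then on. Ask the majority of the $k$ votes, append the counterexample to $S$, and repeat.

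Fix $t$ and a list $S$ of length $4E$. As in [11], give the distinct entries of $S$ probabilities that decrease by a factor of $200E$ from each entry to the next. With probability at least 0.99, the PExact teacher for this distribution returns the first erring entry on each of $E$ queries. So when the entries of $S$ are supplied in order, each copy is dropped with probability at most 0.02, independently of the others.

More than $k/10$ copies are dropped with probability $e^{-\Omega(k)}$. There are at most $2^{s+1+4En}$ pairs $(t,S)$. So with probability at least $1-\delta$, over the blanks and the coins, no pair causes more than $k/10$ drops.

In that case the learner cannot receive $4E$ counterexamples. Each of them would be an error of at least $0.4k$ of the copies that are never dropped, giving $1.6kE$ errors in all. But these copies make at most $E$ errors each. ■

Since an Exact learner is also a PExact learner, the two lemmas give the following threshold.

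**Theorem 12** *Assume that one-way functions exist, and let $\alpha\ge0$ be constant. With an incomplete membership oracle, efficient PExact learnability with $poly(n,s)\,q^{-\alpha}$ equivalence queries (at $\delta=0.01$) implies efficient omniscient-Exact learnability for all classes if and only if $\alpha<1$.*

## 6 Conclusions and Open Problems

An incomplete membership oracle splits the two results of [11]. Advance knowledge of the learner's coins remains useless to the adversary. If one-way functions exist, the ability to react to past blanks is useful, and advance knowledge of the blanks is more useful still. In particular, lower bounds in this model cannot in general be proved by fixing a distribution of counterexamples.

The learner of Lemma 4 asks $poly(n)\,q^{-\alpha}$ equivalence queries for an absolute constant $\alpha$ that we did not optimize. By Lemma 11, no separation of PExact from Exact is possible with $\alpha<1$. We do not know the least exponent that allows one. Our classes are built for the purpose of separation, and it would be interesting to find a natural class with the same behavior. We also leave open the corresponding questions for membership oracles with persistent noise.
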